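# On the Complexity of Sparse Label Propagation over Arbitrary Label Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast message passing can minimize total variation on a graph when each node must choose its label from an arbitrary class of binary classifiers. Exactly three behaviours occur. After $K$ rounds, the best worst-case suboptimality, relative to the total weight of the dataset, is of order $1/K$ if the class is finite. It is of order $(\log K)/K$ if the class is infinite and has finite Littlestone dimension. For every other class it stays above a universal constant. Thus, a number of rounds independent of the dataset suffices precisely when the class is online learnable. For sparse label propagation with $C$ classes we obtain the sharp rate $\log(\min\{C,K\})/K$, which eventually stops depending on $C$.

## I. Introduction

Many datasets come with a graph whose edges join similar data points. If labels are nearly constant on well-connected parts of this graph, the missing labels can be recovered by minimizing total variation (TV). This approach, known as sparse label propagation (SLP), suits large datasets because it can be implemented by passing messages along edges. For scalar labels, Jung [1] proved that $K$ iterations of the primal-dual method of [2] leave a suboptimality of order $1/K$. He also used a chain graph to argue that no message passing method does substantially better.

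Labels are often not scalars. A data point may belong to one of very many classes, in which case TV minimization is the standard relaxation of multiway cut [3]. More generally, each node may hold training examples and have to select a classifier, with a penalty for disagreeing with its neighbours. This is the relaxation of uniform metric labeling [4], a categorical analogue of the network Lasso [5]. The set of possible labels is then huge or infinite. We ask whether message passing still has a convergence rate that is independent of the dataset, and what that rate is.

The closest work is [1]. The other applicable bounds of which we are aware grow with the number of labels or with the number of nodes. With tuned step sizes, the analysis in [1], [2] gives the rate $\sqrt C/K$ for $C$ classes. Area-convex methods reduce such dimension factors to logarithms [6], [7]. Low-diameter decompositions [8] give the rate $(\log N)/K$ on graphs with $N$ nodes. The locality of other network optimization problems is studied in [9], [10].

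Our answer involves the Littlestone dimension, which characterizes online learning [11] and private learning [12], [13]. The results on privacy concern independent samples from one distribution. Here the data are arbitrary, the clusters are unknown, and the optimal value must be matched without losing a constant factor.

### A. Contributions and Outline

Section II formulates the problem. Section III constructs a message passing method from posterior means and a nearly nonexpansive sparsification of probability measures. Section IV states our main result, a complete classification of the convergence rates, and the sharp rate for $C$ classes. It also shows that chain graphs are not the hardest topology when there are many labels. The proofs are in the Appendix.

### B. Notation

We write $a_+=\max\{a,0\}$. For a signed measure $D$, we denote its positive part by $D_+$ and the total mass of $|D|$ by $\|D\|_1$. The point mass at $g$ is $e_g$. For probability measures we put $\operatorname{dist}(p,p')=\frac12\|p-p'\|_1$. The means of a $[0,1]$-valued function under $p$ and $p'$ differ by at most $\operatorname{dist}(p,p')$.

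## II. Problem Setting

Let $\Xi$ be a set of features, let $\Omega=\{0,1\}^\Xi$, and let $\mathcal H\subseteq\Omega$ contain at least two classifiers. We take $\mathcal H$ to be closed in the product topology, and measures on it to be Radon measures. Passing to the closure does not change the restriction of a class to any finite set of features.

An *example* is a pair $z=(\xi,y)\in\Xi\times\{0,1\}$. A function $g\in\Omega$ *fits* $z$ if $g(\xi)=y$. The loss of a measure $p$ is $\ell(p,z)=p\{g:g(\xi)\ne y\}$.

A *dataset* $\mathcal D$ consists of a finite graph $(\mathcal V,\mathcal E)$ with weights $W_{i,j}>0$ and, at each node $i$, finitely many examples with weights $\mu_i(z)\ge0$. A graph signal $x$ assigns to each node a probability measure $x_i$ on $\mathcal H$. We wish to minimize

$$
f(x)=\sum_{i\in\mathcal V}\sum_z\mu_i(z)\,\ell(x_i,z)+\|x\|_{\rm TV},\qquad
\|x\|_{\rm TV}=\sum_{\{i,j\}\in\mathcal E}W_{i,j}\operatorname{dist}(x_i,x_j). \tag{1}
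$$

The objective is convex. Its values lie between $0$ and the total weight

$$
|\mathcal D|=\sum_{i,z}\mu_i(z)+\sum_{\{i,j\}\in\mathcal E}W_{i,j},
$$

which we assume to be positive.

The local input of a node consists of its identifier, its weighted examples, the identifiers of its neighbours and the weights of its edges. The *view* $V_t(i)$ of node $i$ consists of the local inputs of all nodes within $t$ hops of $i$. A *$K$-round method* computes $x_i$ as a function of $V_K(i)$. This covers every protocol with $K$ rounds of message passing, whatever its message size and local computation. Randomization cannot lower the expected objective, since by convexity each output may be replaced by its mean. We study

$$
\operatorname{err}_{\mathcal H}(K)=\inf_{K\text{-round methods}}\ \sup_{\mathcal D}\ \frac{f(x)-\min f}{|\mathcal D|}.
$$

In *SLP with $C$ classes*, each $x_i$ is a probability vector on $\{1,\dots,C\}$. The nodes of a sampling set $\mathcal M$ know their classes $a_i$, and the problem is

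$$
\min_x\|x\|_{\rm TV}\quad\text{subject to}\quad x_i=e_{a_i}\text{ for all }i\in\mathcal M. \tag{2}
$$

We define $\operatorname{err}_C(K)$ in the same way, requiring feasible outputs and dividing by the total edge weight.

The *Littlestone dimension* is defined recursively. The empty class has dimension $-1$, and a nonempty class has dimension at least $0$. For $k\geq 0$, we have $\operatorname{Ldim}\mathcal H\ge k+1$ if and only if some feature splits $\mathcal H$ into two parts that both have dimension at least $k$. The indicators of single features form a class of dimension one. Thresholds on the real line form a class of infinite dimension.

## III. Sparse Posterior Propagation

In this section $\Xi$ is finite and $\operatorname{Ldim}\mathcal H\le d$. None of the bounds will depend on $|\Xi|$.

We use Littlestone's standard optimal algorithm [11]. For a sequence $\sigma$ of examples, let $A_\sigma\subseteq\Omega$ be the set of *all* functions that fit every example in $\sigma$. We consider only sequences with $A_\sigma\ne\emptyset$.

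If $\mathcal H\cap A_\sigma\neq\emptyset$, let $g_\sigma(\xi)$ be a value $y$ that maximizes $\operatorname{Ldim}\{h\in\mathcal H\cap A_\sigma:h(\xi)=y\}$. Otherwise, let $g_\sigma$ be any element of $A_\sigma$. In both cases $g_\sigma\in A_\sigma$.

Let $\Sigma_k$ consist of the sequences $(z_1,\dots,z_k)$ such that, for every $l$, the predictor $g_{(z_1,\dots,z_{l-1})}$ does not fit $z_l$. Each such mistake lowers the dimension of the remaining class, unless that class is already empty. Hence

$$
\mathcal H\cap A_\sigma=\emptyset\qquad\text{for }\sigma\in\Sigma_{d+1}. \tag{3}
$$

Let $1/\varepsilon\ge40(d+1)$ be an integer, and put $\eta_k=\varepsilon^{4^k}$.

> **Algorithm 1: Sparsification**
>
> **Input:** a nonnegative measure $p$ on $\mathcal H$ of mass at most one.
>
> **Initialize:** $r_{d+1}:=p$, regarded as a signed measure on $\Omega$.
>
> For $k=d,d-1,\dots,0$:
> 1. For each $g\in\Omega$, set $u_k(g):=\max\{(r_{k+1}(A_\sigma)-\eta_k)_+:\sigma\in\Sigma_k,\ g_\sigma=g\}$. An empty maximum is zero.
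> 2. Set $r_k:=r_{k+1}-u_k$.
>
> **Output:** the nonnegative measure $\Phi(p):=u_0+\dots+u_d$ on $\Omega$.

The recursion resembles the discounted counts of hierarchical heavy hitters [14]. Summarizing a measure by a few majority predictors is the idea of the stable regularity lemma of Malliaris and Shelah [15]. We need in addition to control how the summary changes with the measure. This is the role of (iv) and (v) below.

**Lemma 1.** *For probability measures $p,p'$ on $\mathcal H$, the following hold.*

(i) *$\Phi(p)$ has at most $S=4\varepsilon^{-4^d}$ atoms.*

(ii) *$\big|\|\Phi(p)\|_1-1\big|\le\varepsilon$, and $\ell(\Phi(p),z)\le\ell(p,z)+\varepsilon$ for every example $z$.*

(iii) *For each atom $g$ of $\Phi(p)$, some probability measure $\pi_g$ on $\mathcal H$ satisfies $\pi_g\{h:h(\xi)\ne g(\xi)\}\le\varepsilon$ for all $\xi$.*

(iv) *$\|\Phi(p)-\Phi(p')\|_1\le\|p-p'\|_1+8\varepsilon$.*

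(v) *There is a function $U$ with values in $[0,3d]$ such that every random $p$ with finitely many values satisfies*

$$
\|\mathbb E\Phi(p)-\Phi(\mathbb Ep)\|_1\le\mathbb EU(p)-U(\mathbb Ep)+6\varepsilon .
$$

*Proof.* See Appendix A.

We fix one $\pi_g$ for each $g$ that admits one, so that this choice does not depend on $p$.

Now suppose that the dataset is drawn from a known prior on finitely many datasets, and fix a minimizer $x^*$ for each of them. The minimax theorem will later remove the need for a prior.

> **Algorithm 2: Sparse Posterior Propagation, at node $i$**
>
> 1. Collect the views $V_t(i)$ for $t=0,\dots,K-1$ by message passing.
> 2. Set $y_i:=\frac1K\sum_{t=0}^{K-1}\Phi\big(\mathbb E[x_i^*\mid V_t(i)]\big)$.
>
> **Output:** $x_i:=\sum_g y_i(g)\,\pi_g/\|y_i\|_1$.

The views of two neighbours interlace: whatever one of them knows after $t$ rounds, the other knows after $t+1$. For the posterior means, averaging over $t$ therefore turns their additional disagreement into a martingale transform divided by $K$. The map $\Phi$ prevents the norm of this transform from growing with $|\mathcal H|$.

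## IV. Complexity of Label Propagation

**Theorem 1.** *Let $K\ge2$.*

(a) *If $\mathcal H$ is finite, then $\operatorname{err}_{\mathcal H}(K)=\Theta(1/K)$.*

(b) *If $\mathcal H$ is infinite and $\operatorname{Ldim}\mathcal H<\infty$, then $\operatorname{err}_{\mathcal H}(K)=\Theta((\log K)/K)$.*

(c) *If $\operatorname{Ldim}\mathcal H=\infty$, then $\operatorname{err}_{\mathcal H}(K)\ge c_0$ for a universal constant $c_0>0$.*

*The constants in (a) and (b) depend only on $\mathcal H$. Moreover, with $d=\operatorname{Ldim}\mathcal H$ and universal constants,*

$$
\operatorname{err}_{\mathcal H}(K)\le\frac{\min\{O(\log|\mathcal H|),\ 2^{O(d)}\log K\}}{K}. \tag{4}
$$

**Theorem 2.** *For all $C,K\ge2$, with universal constants,*

$$
\operatorname{err}_C(K)=\Theta\!\left(\frac{\log\min\{C,K\}}{K}\right).
$$

*Proofs.* See Appendices B, C and D, together with the chain example below. All lower bounds remain valid if every node knows the entire weighted graph.

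By Theorem 2, $O(\delta^{-1}\log(1/\delta))$ rounds suffice to solve (2) up to $\delta$ times the total edge weight. This holds for every graph and every number of classes, and it cannot be improved.

Part (b) of Theorem 1 covers, for instance, subsets of bounded size of an infinite domain and zero sets of polynomials of bounded degree in $\mathbb R^n$. Part (c) already applies to thresholds on the line, and hence to linear classifiers. Its proof uses graphs of degree three with $O(4^K)$ nodes, on which a single classifier fits all the data. Constant accuracy then requires $\Omega(\log N)$ rounds on graphs with $N$ nodes, which matches [8].

Let us see what chain graphs, the hard instances of [1], give in our setting. Choose a feature $\xi$ on which $\mathcal H$ takes both values. Take a chain of $2K+2$ unit edges, and give each end the example $(\xi,y)$ with weight one. Then $\min f=0$. The output of the middle node does not depend on $y$, so its loss is at least $1/2$ for one choice of $y$. Each half of the chain then contributes at least $1/2$ to $f$. Thus

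$$
\operatorname{err}_{\mathcal H}(K)\ge\frac1{2K+4}. \tag{5}
$$

Labeling both ends by a class $a\in\{1,2\}$ proves the same bound for $\operatorname{err}_C(K)$.

Chains cannot give a larger order. On a chain numbered from left to right, delete every $K$-th edge and solve each remaining piece exactly. Averaging over the $K$ offsets gives suboptimality at most $|\mathcal D|/K$, for every $\mathcal H$. The behaviours (b) and (c) therefore require other topologies, and our lower bounds use expanders.

## V. Conclusions

The rate $1/K$ of scalar SLP holds precisely for finite label classes. It deteriorates by exactly one logarithm for infinite classes of finite Littlestone dimension. For all other classes there is no uniform convergence rate.

These results count rounds only. The methods attaining the upper bounds come from a minimax and compactness argument, and we make no claim about their local running time. We also do not know whether the factor $2^{O(d)}$ in (4) can be replaced by a polynomial in $d$.

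## Appendix

### A. Proof of Lemma 1

A *cylinder* is a subset of $\Omega$ obtained by prescribing the values at no more than $d+1$ features. In particular, $\Omega$ is a cylinder. Call a signed measure $D$ *$\gamma$-positive* if there is a nonnegative measure $\nu$, called a witness, with $|D(A)-\nu(A)|\le\gamma$ for every cylinder $A$. Put $s_k=2/\eta_k$, which is an integer.

**Claim.** *Let $0\le k\le d$. Suppose that $D$ is $\eta_{k+1}$-positive with witness $\nu$, and that $D(A_\tau)\le2\eta_{k+1}$ for all $\tau\in\Sigma_{k+1}$. Take at most $s_k$ sequences $\sigma_l\in\Sigma_k$ with distinct predictors $g_l=g_{\sigma_l}$, and numbers $0\le w_l\le D(A_{\sigma_l})$. Then $D-\sum_lw_le_{g_l}$ is $\eta_k$-positive, with a witness that is at most $\nu$.*

*Proof.* Write $\eta=\eta_{k+1}$, $s=s_k$ and $A_l=A_{\sigma_l}$. For any feature $\xi$, the set $\{g\in A_l:g(\xi)\ne g_l(\xi)\}$ is empty or equals $A_\tau$ for some $\tau\in\Sigma_{k+1}$. Therefore

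$$
\nu\{g\in A_l:g(\xi)\ne g_l(\xi)\}\le3\eta . \tag{6}
$$

For $l\ne m$, applying (6) at a feature where $g_l$ and $g_m$ differ gives $\nu(A_l\cap A_m)\le6\eta$. The disjoint sets $A_l'=A_l\setminus\bigcup_{m\ne l}A_m$ thus satisfy $\nu(A_l')\ge w_l-\eta-6s\eta$.

Choose measures $0\le\nu_l\le\nu|_{A_l'}$ of mass $\min\{w_l,\nu(A_l')\}$, and let $A$ be a cylinder. If $g_l\in A$, then (6) gives $\nu_l(\Omega\setminus A)\le3(d+1)\eta$. If $g_l\notin A$, it gives $\nu_l(A)\le3\eta$. In both cases

$$
|\nu_l(A)-w_le_{g_l}(A)|\le(1+6s+3(d+1))\,\eta .
$$

Hence the nonnegative measure $\nu-\sum_l\nu_l$ is a witness, with error at most

$$
\eta+s(1+6s+3(d+1))\eta\le10s^2\eta=40\eta_k^2\le\eta_k.\qquad\square
$$

**Step 1: one input.** Let $p$ have mass at most one. We have

$$
r_k(A_\sigma)\le\eta_k\qquad\text{for }\sigma\in\Sigma_k,\quad 0\le k\le d+1. \tag{7}
$$

For $k=d+1$ this follows from (3). For $k\le d$ it follows from $r_k(A_\sigma)\le r_{k+1}(A_\sigma)-u_k(g_\sigma)$, which holds because $g_\sigma\in A_\sigma$.

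We show by downward induction that $r_k$ is $\eta_k$-positive with a witness supported on $\mathcal H$. For $k=d+1$ the witness is $p$. Assume the assertion for $k+1$.

Suppose that $u_k$ had at least $s_k$ atoms. Apply the Claim to $r_{k+1}$ and $s_k$ of these atoms, with $w_l=\eta_k$. This gives $r_{k+1}(\Omega)-2\ge-\eta_k$, which contradicts $r_{k+1}(\Omega)\le1$. So $u_k$ has fewer than $s_k$ atoms. The Claim with $w_l=u_k(g_l)$ now completes the induction. Since $\sum_{k\le d}s_k\le S$, this also proves (i).

The measure $r_0=p-\Phi(p)$ is $\varepsilon$-positive, so $r_0(A)\ge-\varepsilon$ for every cylinder $A$. By (7) for the empty sequence, $r_0(\Omega)\le\varepsilon$. This proves (ii). It also shows, for every input of mass at most one, that

$$
\big|\|\Phi(p)\|_1-\|p\|_1\big|\le\varepsilon. \tag{8}
$$

For (iii), suppose that $u_k(g)>0$, with the maximum attained at $\sigma$. Let $\nu$ be the witness of $r_{k+1}$. Then $\nu(A_\sigma)\ge\eta_k-\eta_{k+1}\ge\eta_k/2$. By (6), the measure $\pi_g=\nu(\,\cdot\mid A_\sigma)$ disagrees with $g$ at any given feature with probability at most $6\eta_k^3\le\varepsilon$.

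**Step 2: comparing inputs.** Let $\bar p$ be an input, and let $p$ be a random input with $\mathbb Ep\le\bar p$. Bars mark the quantities computed from $\bar p$. Put

$$
D_k=\bar r_k-\mathbb Er_k,\qquad w^{(k)}=(\bar u_k-\mathbb Eu_k)_+ .
$$

We show by downward induction that $D_k$ is $\eta_k$-positive. This holds for $D_{d+1}\ge0$. Assume it for $k+1$. By (7) and Step 1, $D_{k+1}(A_\tau)\le2\eta_{k+1}$ for $\tau\in\Sigma_{k+1}$.

The measure $w^{(k)}$ has fewer than $s_k$ atoms. Let $g$ be one of them, and let $\sigma$ attain the maximum defining $\bar u_k(g)$. Then

$$
w^{(k)}(g)\le\big(\bar r_{k+1}(A_\sigma)-\eta_k\big)-\mathbb E\big(r_{k+1}(A_\sigma)-\eta_k\big)=D_{k+1}(A_\sigma).
$$

By the Claim, $D_{k+1}-w^{(k)}$ is $\eta_k$-positive. So is $D_k$, because $D_k\ge D_{k+1}-w^{(k)}$. This completes the induction. Evaluating $D_{k+1}-w^{(k)}$ on $\Omega$ also gives

$$
\|w^{(k)}\|_1\le D_{k+1}(\Omega)+\eta_k. \tag{9}
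$$

**Step 3: proof of (iv).** We use an approximate form of the Crandall–Tartar argument [16]. Let $p\le\bar p$ be deterministic. If $u_k(g)>0$, with the maximum attained at $\sigma$, then

$$
u_k(g)-\bar u_k(g)\le-D_{k+1}(A_\sigma)\le\eta_{k+1}.
$$

Hence $\|(\Phi(p)-\Phi(\bar p))_+\|_1\le\sum_ks_k\eta_{k+1}\le\varepsilon$. Together with (8), this yields

$$
\|\Phi(\bar p)-\Phi(p)\|_1\le\|\bar p-p\|_1+4\varepsilon.
$$

For arbitrary $p,p'$, compare each of them with their pointwise minimum and add the two bounds.

**Step 4: proof of (v).** Let $\bar p=\mathbb Ep$ and $m_k=\mathbb E\|u_k\|_1-\|\bar u_k\|_1$. Then

$$
\|\mathbb Eu_k-\bar u_k\|_1=m_k+2\|w^{(k)}\|_1,\qquad D_{k+1}(\Omega)=\sum_{l>k}m_l .
$$

By (8), $\sum_km_k\le2\varepsilon$. Summing over $k$ and using (9) and $\sum_k\eta_k\le2\varepsilon$, we obtain

$$
\|\mathbb E\Phi(p)-\Phi(\bar p)\|_1\le6\varepsilon+2\sum_l l\,m_l .
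$$

This is (v) with $U(p)=2\sum_l l\,\|u_l\|_1\le2d(1+\varepsilon)\le3d$. ∎

### B. Proof of the Upper Bounds

We use Burkholder's weak-type inequality [17]. For a real martingale $M_0,\dots,M_n$, constants $|v_t|\le1$ and $\lambda>0$,

$$
\mathbb P\Big(\Big|\sum_{t=1}^nv_t(M_t-M_{t-1})\Big|>\lambda\Big)\le\frac{2\,\mathbb E|M_n|}{\lambda}. \tag{10}
$$

Take $\varepsilon=1/(40(d+1)K)$. Let $p_0,\dots,p_n$, with $n=2K-1$, be a martingale of probability measures on $\mathcal H$, defined on a finite probability space. Put $Y_t=\Phi(p_t)$ and

$$
T=\sum_{t=0}^{K-1}(Y_{2t+1}-Y_{2t}).
$$

We first prove that

$$
\mathbb E\|T\|_1\le\theta:=1+(18d+11)\ln(4K^2S). \tag{11}
$$

Write $Y_t=M_t+\sum_{l=1}^tb_l$, where $M$ is a martingale and $b_l$ is the conditional mean of $Y_l-Y_{l-1}$ given the past. Let $a(g)=\mathbb E\sum_l|b_l(g)|$. Applying Lemma 1(v) conditionally and telescoping gives

$$
\sum_ga(g)\le3d+12K\varepsilon\le3d+1.
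$$

We have $\mathbb E|M_n(g)|\le\mathbb EY_n(g)+a(g)$. Apply (10) to the martingale part of $T(g)$ and Markov's inequality to the rest, both at level $\lambda/2$. This gives

$$
\mathbb P(|T(g)|>\lambda)\le\frac{c_g}{\lambda},\qquad c_g=4\,\mathbb EY_n(g)+6a(g),\qquad\sum_gc_g\le18d+11 .
$$

The vector $T$ has at most $2KS$ nonzero entries, each of modulus at most $2K$. Therefore

$$
\mathbb E\|T\|_1\le1+\sum_g\int_{1/(2KS)}^{2K}\frac{c_g}{\lambda}\,d\lambda ,
$$

which proves (11). By the definition of $S$, we have $\theta\le2^{O(d)}\log K$.

**Analysis of Algorithm 2.** The normalization changes the output by at most $\varepsilon$ in $\|\cdot\|_1$. Hence Lemma 1(ii) and (iii) give

$$
\ell(x_i,z)\le\frac1K\sum_{t<K}\mathbb E[\ell(x_i^*,z)\mid V_t(i)]+4\varepsilon .
$$

The weights $\mu_i$ are determined by $V_0(i)$. So the expected loss at node $i$ exceeds that of $x^*$ by at most $4\varepsilon\,\mathbb E\sum_z\mu_i(z)$.

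Next, fix identifiers $i,j$ and condition on $\{i,j\}$ being an edge of a given weight. This event is determined by $V_0(i)$ and also by $V_0(j)$. On this event the pair $V_t(i,j)=(V_t(i),V_t(j))$ is determined by $V_{t+1}(i)$. Consequently

$$
p_{2t}=\mathbb E[x_i^*\mid V_t(i)],\qquad p_{2t+1}=\mathbb E[x_i^*\mid V_t(i,j)]
$$

is a martingale. By (11), the measure

$$
y_i'=\frac1K\sum_{t<K}\Phi\big(\mathbb E[x_i^*\mid V_t(i,j)]\big)
$$

satisfies $\mathbb E\|y_i-y_i'\|_1\le\theta/K$. The same holds with $i$ and $j$ exchanged.

The measures $y_i'$ and $y_j'$ are conditioned on the same information. Lemma 1(iv) and Jensen's inequality therefore give

$$
\mathbb E\|y_i'-y_j'\|_1\le\mathbb E\|x_i^*-x_j^*\|_1+8\varepsilon .
$$

Since $\|x_i-x_j\|_1\le\|y_i-y_j\|_1+2\varepsilon$, we obtain

$$
\mathbb E\operatorname{dist}(x_i,x_j)\le\mathbb E\operatorname{dist}(x_i^*,x_j^*)+\delta,\qquad\delta:=5\varepsilon+\theta/K .
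$$

Summing over nodes and weighted edges shows that, for every prior, some $K$-round method satisfies

$$
\mathbb E\big[f(x)-\min f-\delta|\mathcal D|\big]\le0. \tag{12}
$$

For the bound in terms of $|\mathcal H|$, use $\Phi(p)=p$ and $\pi_h=e_h$ instead. By (10) and the orthogonality of martingale differences,

$$
\mathbb P(|T(h)|>\lambda)\le\mathbb Ep_n(h)\cdot\min\{2/\lambda,\ 1/\lambda^2\}.
$$

Integrating from $\lambda=1/|\mathcal H|$ gives $\mathbb E\|T\|_1\le2+2\ln|\mathcal H|$. So (12) also holds with $\delta=(2+2\ln|\mathcal H|)/K$.

**Removing the prior.** Now let $\Xi$ be arbitrary, and take any finite family of datasets. It involves finitely many features. Restrict $\mathcal H$ to these features and represent each restriction by one member of $\mathcal H$. This preserves $\min f$, because restriction preserves losses and does not increase $\operatorname{dist}$. It does not increase $|\mathcal H|$ or $d$.

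A method for this family is a point of a finite product of simplices, one for each view. The bracket in (12) is a continuous convex function of this point. By the minimax theorem, one method makes the bracket nonpositive for every dataset in the family.

The set of all $K$-round methods is a product of weak-* compact sets of probability measures, and is therefore compact. For each dataset, $f$ is lower semicontinuous on this product. The closed sets $\{f(x)\le\min f+\delta|\mathcal D|\}$ have the finite intersection property, as just shown, so they have a common point. This proves (4). Together with (5), it proves Theorem 1(a).

**SLP with $C$ classes.** Let $\Xi=\{1,\dots,C\}$ and identify each class with its indicator function, so that $d=1$. Give each $i\in\mathcal M$ the example $(a_i,1)$ with weight $\sum_jW_{i,j}$. Then $|\mathcal D|$ is at most three times the total edge weight, and $\min f$ is at most the optimal value of (2). Since $\ell(x_i,(a_i,1))=\operatorname{dist}(x_i,e_{a_i})$, resetting $x_i:=e_{a_i}$ on $\mathcal M$ yields a feasible signal whose TV is at most $f(x)$. The upper bound of Theorem 2 now follows from (4). ∎

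### C. Proof of the Logarithmic Lower Bounds

For every sufficiently large even $N$, there is a 3-regular graph $\Gamma$ on $N$ nodes whose edge expansion is at least a positive universal constant [18]. Integrating over level sets gives a universal $\kappa\ge1$ such that every real function $\varphi$ on $\Gamma$ satisfies

$$
\mathbb E_{u,v}|\varphi(u)-\varphi(v)|\le\kappa\,\mathbb E_{u\sim v}|\varphi(u)-\varphi(v)|. \tag{13}
$$

On the left, $u,v$ are independent uniform nodes. On the right, $(u,v)$ is a uniform directed edge.

Let $\varphi\ge0$, and let $Z$ contain at most half of the nodes. Multiply $\varphi(u)\le\varphi(v)+|\varphi(u)-\varphi(v)|$ by $1_{v\notin Z}$ and average. By (13),

$$
\mathbb E\varphi\le2\,\mathbb E[\varphi\,1_{Z^c}]+2\kappa\,\mathbb E_{u\sim v}|\varphi(u)-\varphi(v)|. \tag{14}
$$

A *star of size $q$* consists of $n_0$ base examples and further examples $z_1,\dots,z_q$, such that the sets

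$$
\mathcal H_a=\{h\in\mathcal H:h\text{ fits the base examples and }z_a\},\qquad a=1,\dots,q,
$$

are nonempty and disjoint. Let $\mathcal H_0$ be the rest of $\mathcal H$.

**Lemma 2.** *There are universal constants $c,q_0>0$ such that, if $\mathcal H$ has a star of size $q$ with $q_0\le q\le\sqrt K$, then*

$$
\operatorname{err}_{\mathcal H}(K)\ge \frac{c\log q}{(n_0+1)K}.
$$

*Proof.* Put $R=\lfloor\frac12\log_2q\rfloor$, $N=6\cdot2^R$ and $L=\lfloor K/R\rfloor+1$. A ball of radius $R$ in $\Gamma$ has at most $N/2$ nodes.

The *core graph* has node set $\Gamma^q$, with $u\sim v$ if $u_a\sim v_a$ for every coordinate $a$. Give its edges equal weights summing to one. Then replace each edge by a path of $L$ edges, each with the weight of the replaced edge.

The data are specified by zones $Z_1,\dots,Z_q\subseteq\Gamma$. Each core node $u$ holds every base example with weight $qN^{-q}$. It also holds $z_a$ with weight $N^{-q}$ whenever $u_a\in Z_a$. Thus

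$$
|\mathcal D|\le L+(n_0+1)q\le(n_0+3)K/R. \tag{15}
$$

Fix a $K$-round method. For a directed core edge $(u,v)$, define

$$
\psi(u,v)=x_u(\mathcal H_0)+\sum_{a:\,u_a\notin Z_a}x_u(\mathcal H_a)+\operatorname{dist}(x_u,x_v)\in[0,2],
$$

and let $\bar\psi$ be the average over these edges. Write $n(u)=|\{a:u_a\in Z_a\}|$.

In units of $N^{-q}$, the loss of $h$ at $u$ equals $n(u)-1$ if $h\in\mathcal H_a$ for some $a$ with $u_a\in Z_a$. Otherwise it is at least $n(u)$. With the triangle inequality along the paths, this gives

$$
f(x)\ge\mathbb E_u[n(u)-1]+\bar\psi .
$$

We compare two distributions of the zones.

In the *null* distribution, the zones are balls of radius $R$ with independent uniform centres. For fixed zones, apply (14) to $\varphi_a(w)=\mathbb E_u[x_u(\mathcal H_a)\mid u_a=w]$ and $Z=Z_a$. By Jensen's inequality, the edge average in (14) is at most the average of $|x_u(\mathcal H_a)-x_v(\mathcal H_a)|$ over core edges. Summing over $a$ and adding $\mathbb E_ux_u(\mathcal H_0)$ yields

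$$
1\le4\kappa\bar\psi .
$$

In the *planted* distribution, we draw null zones and replace a uniformly chosen zone $Z_a$ by all of $\Gamma$. A constant signal supported in $\mathcal H_a$ then has objective $\mathbb E_u[n(u)-1]$. Hence $f(x)-\min f\ge\bar\psi$.

Fix $(u,v)$. Since $K/L<R$, the value $\psi(u,v)$ depends on the zones only through their intersections with the balls $B_a$ of radius $R$ around $u_a$. Under the null distribution, the events $\{B_a\subseteq Z_a\}$ are independent and have probabilities $\alpha_a\ge1/N$. The likelihood ratio of the planted law of these intersections to their null law is

$$
\Lambda=\frac1q\sum_{a=1}^q\frac{1\{B_a\subseteq Z_a\}}{\alpha_a}.
$$

Under the null law it has mean one and variance at most $N/q$. Since $|\psi-1|\le1$, the two expectations of $\psi(u,v)$ differ by at most $\sqrt{N/q}\le\sqrt6\,q^{-1/4}$.

For large $q_0$, some planted dataset therefore has suboptimality at least $1/(8\kappa)$. Dividing by (15) proves the lemma. ∎

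**Lower bound of Theorem 2.** Take $q=\min\{C,\lfloor\sqrt K\rfloor\}$. If $q<q_0$, then (5) suffices. Otherwise use the construction above with $n_0=0$ and $\mathcal H_a=\{a\}$. In place of the examples, join each core node $u$ to $q$ new leaves by edges of weight $N^{-q}$. Its $a$-th leaf has class $a$ if $u_a\in Z_a$, and is unlabeled otherwise.

A labeled leaf contributes exactly the loss of $z_a$. An unlabeled leaf contributes a nonnegative amount, which is zero if it copies $u$. So the proof of Lemma 2 applies unchanged. ∎

**Lower bound of Theorem 1(b).** By Lemma 2 and (5), it suffices to find stars of every size with one fixed base.

Consider the infinite subclasses of $\mathcal H$ obtained by requiring finitely many examples to be fitted. Choose one, $\mathcal H'$, of least Littlestone dimension. No feature splits $\mathcal H'$ into two infinite parts, since one of the parts would have smaller dimension. Thus each feature has an example that is fitted by only a finite subset of $\mathcal H'$.

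These finite subsets separate the points of $\mathcal H'$, so there are infinitely many distinct ones, say $Q_1,Q_2,\dots$. Their union is countable. After passing to a subsequence, each $h$ lies either in finitely many $Q_n$ or in all but finitely many. Let $Q_\infty$ be the set of classifiers of the second kind.

Suppose that $Q_\infty$ is infinite. We can then alternately choose

$$
h_b\in Q_\infty\setminus\bigcup_{a<b}Q_{n_a}\qquad\text{and}\qquad Q_{n_b}\supseteq\{h_1,\dots,h_b\}.
$$

Now $h_a\in Q_{n_b}$ holds exactly when $a\le b$. Repeated bisection shows that $\operatorname{Ldim}\mathcal H=\infty$, a contradiction.

So $Q_\infty$ is finite. Along a further subsequence, each $Q_n$ contains $Q_\infty$, and the sets $Q_n\setminus Q_\infty$ are nonempty and disjoint. As the base, take the examples defining $\mathcal H'$ together with the example of $Q_1$ with its label flipped. The examples of $Q_2,Q_3,\dots$ then form stars of every size. ∎

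### D. Proof of Theorem 1(c)

We use Ramsey's theorem in the spirit of [12] and [19]. By a theorem of Shelah (see [12]), infinite Littlestone dimension implies the following. For every $n$ there are features $\xi_1,\dots,\xi_n$ and classifiers $h_1,\dots,h_n\in\mathcal H$ such that $h_a(\xi_t)=1$ exactly when $t\ge a$.

Fix a $K$-round method. Take the graph $\Gamma$ of (13) on the nodes $1,\dots,N$, with $N\ge30\cdot4^K$. Let $\mathcal B(v)$ be the ball of radius $K$ around $v$. For independent uniform nodes $u,v$, the balls $\mathcal B(u)$ and $\mathcal B(v)$ meet with probability at most $1/10$.

Give the edges equal weights summing to one. For indices $t_1<\dots<t_N$, give node $i$ the example $z_i=(\xi_{t_i},y_i)$ with weight $1/N$, where $y_i=1\{i>N/2\}$. Each such dataset has $|\mathcal D|=2$ and $\min f=0$.

**Choosing the indices.** Fix a large integer $B$. We colour the $(N+2)$-element subsets of $\{1,\dots,n\}$. For each choice of two positions in the subset, call the corresponding elements $t<t'$ and use the other elements as $t_1,\dots,t_N$. For each node $v$, record the means of

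$$
h(\xi_t),\qquad h(\xi_{t'}),\qquad h(\xi_t)h(\xi_{t'})
$$

under $x_v$, rounded down to multiples of $1/B$. The colour is the list of all these records.

The number of colours does not depend on $n$. For large $n$ there is thus a monochromatic set of size $(N+1)B+2N$. List it in increasing order as

$$
s_1,\ I_0,\ t_1,\ s_2,\ I_1,\ t_2,\ \dots,\ s_N,\ I_{N-1},\ t_N,\ I_N,
$$

where each $I_i$ is a block of $B$ indices. We use the dataset given by these $t_i$. Put $F_i(h)=\frac1B\sum_{t\in I_i}h(\xi_t)$.

Let $i\notin\mathcal B(v)$. Replacing $t_i$ by $s_i$ does not change $x_v$. After this replacement, all of $J=I_{i-1}\cup\{t_i\}\cup I_i$ lies in a single gap of the data indices. Hence, under $x_v$, the means of $h(\xi_t)h(\xi_{t'})$ for distinct $t,t'\in J$ differ by at most $1/B$. The means of $h(\xi_t)$ for $t\in J$ differ by at most $2/B$. Expanding the square, we obtain

$$
\mathbb E_{x_v}(F_i-F_{i-1})^2\le\frac4B,\qquad
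\big|\ell(x_v,z_i)-\mathbb E_{x_v}|F_i-y_i|\big|\le\frac2B. \tag{16}
$$

**Bounding the objective.** Define

$$
\lambda=\frac1N\sum_i\ell(x_i,z_i),\qquad
\Delta=\mathbb E_{u,v}\operatorname{dist}(x_u,x_v),\qquad
\omega(h)=\max_iF_i(h)-\min_iF_i(h),
$$

and let $\bar\omega=\mathbb E_v\mathbb E_{x_v}\omega$. Below, $o(1)$ refers to $B\to\infty$ with $N$ fixed.

The function

$$
\chi_v=\min\Big\{1,\sum_{i\notin\mathcal B(v)}|F_i-F_{i-1}|\Big\}
$$

satisfies $\mathbb E_{x_v}\chi_v=o(1)$, by (16). If $\mathcal B(u)$ and $\mathcal B(v)$ are disjoint, then $\omega\le\chi_u+\chi_v$, and so $\mathbb E_{x_v}\omega\le\operatorname{dist}(x_u,x_v)+o(1)$. Averaging over $u,v$ gives

$$
\bar\omega\le\Delta+\tfrac1{10}+o(1).
$$

On the other hand, every $h$ satisfies $\frac1N\sum_{i=1}^N|F_i(h)-y_i|\ge(1-\omega(h))/2$. Using (16) for the pairs with $i\notin\mathcal B(v)$, we get

$$
\lambda+\Delta\ge\mathbb E_{v,i}\,\ell(x_v,z_i)\ge\frac{1-\bar\omega}2-\frac1{10}-o(1).
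$$

The last two inequalities give $2\lambda+3\Delta\ge\frac7{10}-o(1)$, which is at least $1/2$ for large $B$.

Finally, apply (13) to the densities of the $x_v$ with respect to a common measure, and integrate. This yields $\Delta\le\kappa\|x\|_{\rm TV}$. Therefore $f(x)=\lambda+\|x\|_{\rm TV}\ge1/(6\kappa)$, and (c) holds with $c_0=1/(12\kappa)$. ∎
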